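# Weighted Similarity Estimation in Data Streams: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kutzkov, Ahmed and Nikitaki showed that a time-constrained inner product of two streamed rating vectors $u,v\in\{0,\dots,r\}^n$ can be estimated within $\varepsilon r(\|u\|_1+\|v\|_1)$, with probability $2/3$, from sketches of $O(r/\varepsilon^2)$ words. We prove this using one unweighted sample per user, a pairwise independent hash function, and one application each of the inequalities of Markov and Chebyshev. The update and query times also improve. Their printed statement omits the factor $r$ in the error, and we show that this version is false for unbounded $r$.

A weighted variant estimates time-constrained cosine similarity and Pearson correlation of real vectors within $\varepsilon$, using $O(1/\varepsilon^2)$ words and a constant number of arithmetic operations per entry. As in the original work, each entry arrives at most once.

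**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory; Algorithms

**Keywords:** Streaming algorithms; Coordinated sampling; Inner products; Influence propagation

## 1. INTRODUCTION

One way to measure the influence of a user $u$ on a user $v$ is to sum the products of their ratings over the items that $v$ rated shortly after $u$. Linear sketches estimate ordinary inner products well, but they do not retain the timestamps needed for this sum.

Kutzkov, Ahmed and Nikitaki [11] solved the problem by sampling. Their main result is Theorem 4 of their paper, which extends their Theorem 3 to time constraints. Their Theorems 1 and 2 treat unconstrained cosine similarity and Pearson correlation by adapting Count-Sketch. In this paper we give a short, self-contained proof of the main result.

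**Related work.** Sampling items whose shared hash value lies below a fixed threshold, and dividing by the sampling probability [9], is classical. Vengerov et al. [13] use it for join sizes under filter conditions. Its analysis is easy, but a suitable threshold depends on the size of the input, which is unknown during the pass.

The usual remedy lets the hash values determine the threshold. Gibbons and Tirthapura [8] lower it when a buffer overflows, while bottom-$k$ sampling [2] and priority sampling [7] use an order statistic. The analysis must then handle a random threshold. Thorup [12] does so under pairwise independence, by comparison with several fixed thresholds. He also mentions capping a threshold sample well above its expected size, noting that this introduces dependencies and wastes room. Our argument accepts that waste.

The closest work on inner products is by Daliri et al. [5]. They analyze threshold sampling, which has no hard size bound, and priority sampling, which has one. Their analysis of the latter builds on [6] and assumes fully random hashing. Inserting the time constraint into that estimator gives the shortest earlier route to the theorem that we know.

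**Our contribution.**

- We prove Theorems 3 and 4 of [11], the latter with its missing factor $r$ restored, and obtain better time bounds. We store a bottom-$K$ sample, but cut it at query time at a threshold computed from exact counters. This threshold is not random, and Markov's inequality shows that the required items were probably stored. The ingredients are standard, and the simplification lies in this arrangement.
- We extend the argument to time-constrained cosine similarity and Pearson correlation of real vectors. This includes Theorems 1 and 2 of [11]. The added ingredient is a pruning rule that works without knowing the mean.
- We show that the correction to Theorem 4 of [11] is necessary. Its printed error bound requires $\Omega(r^2/\varepsilon^2)$ bits, and we attain that error with $O(r^2/\varepsilon^2)$ words.

**Organization of the paper.** Section 2 fixes the model. Section 3 contains the entire proof of the main theorem. Section 4 treats the normalized measures, Section 5 examines the printed bounds of [11], and Section 6 concludes.

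## 2. PRELIMINARIES

**Notation.** The items are $[n]=\{0,\dots,n-1\}$. User $u$ rates the items in $I_u\subseteq[n]$, giving item $i$ the rating $u_i$ at time $t_{ui}$. Other coordinates of $u$ are zero. We write $|u|$ for the 1-norm, $\|u\|$ for the 2-norm, and $\tilde u$ for the mean rating over $I_u$. Integer ratings lie in $\{1,\dots,r\}$, with zero meaning unrated; $r$ is called $r_{max}$ in [11]. Throughout, $0<\varepsilon<1$, and logarithms in complexity bounds are taken to be at least 1.

**Similarity measures.** A constraint assigns to each $i\in I_u\cap I_v$ a value $\Omega_i\in\{0,1\}$, computable in constant time from the two records of $i$. For other items $\Omega_i=0$. The time constraint of [11] is the indicator of $0\le t_{vi}-t_{ui}\le\tau$. Define

$$uv_\Omega=\sum_i \Omega_iu_iv_i,\qquad cos_\Omega(u,v)=\frac{uv_\Omega}{\|u\|\|v\|},\qquad \rho_\Omega(u,v)=\frac{\sum_i\Omega_i(u_i-\tilde u)(v_i-\tilde v)}{\|\hat u\|\|\hat v\|},$$

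where $\|\hat u\|^2=\sum_{i\in I_u}(u_i-\tilde u)^2$. The *trivial constraint*, which equals 1 on $I_u\cap I_v$, gives the ordinary measures.

**Hashing and approximation guarantees.** Fix a prime $p$ with $n\le p\le 2n$, and choose $\alpha,\beta\in[p]$ independently and uniformly. All users share the function

$$h(i)=\frac{(\alpha i+\beta)\bmod p}{p}.$$

Its values are pairwise independent and uniform on $\{0,1/p,\dots,(p-1)/p\}$ [3]. For $x\ge0$, let $\pi(x)=\Pr[h(i)<x]=\min(1,\lceil px\rceil/p)$. For $x>0$ we have

$$\pi(x)\le x+\frac1p\qquad\text{and}\qquad \frac1{\pi(x)}-1\le\frac1x. \tag{1}$$

The second inequality holds because either $\pi(x)=1$ or $\pi(x)\ge x$. A *$\delta$-approximation* is an estimate with additive error at most $\delta$.

**Problem statement.** Records $(u,i,u_i,t_{ui})$ arrive in an arbitrary order, with at most one record for each user and item. The stream does not depend on our random choices. We maintain a sketch for each user and answer a query $(u,v)$ from the two sketches. Success probabilities refer to a fixed query.

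A word holds $O(\log(nr/\varepsilon))$ bits or a timestamp. For real ratings, a word holds a real number and arithmetic has unit cost, as in [11].

## 3. INNER PRODUCT ESTIMATION WITH TIME CONSTRAINTS

If we knew $L=|u|+|v|$ beforehand, we would sample the items with $h(i)<k/L$, for a suitable $k$. We learn $L$ only at the end. Whatever its value, however, the desired sample is an initial segment of the items in hash order, and its expected size is at most $k+1$. It therefore suffices to store a somewhat longer initial segment.

### 3.1 Algorithm

Let $k=\lceil 6r/\varepsilon^2\rceil$ and $K=6(k+1)$. The sketch of $u$ consists of a counter $S[u]$, initially zero, and a balanced search tree $H_u$ of records ordered by $(h(i),i)$. We identify a record with its item. Figure 1 gives the pseudocode.

> **Update**$(u,i,u_i,t_{ui})$
> 1. Add $u_i$ to $S[u]$ and insert the record into $H_u$.
> 2. If $H_u$ has more than $K$ records, delete the largest in the tree order.
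>
> **EstimateInnerProduct**$(u,v,\Omega)$
> 1. Set $L=S[u]+S[v]$. If $L=0$, return 0.
> 2. Return $\displaystyle\frac1{\pi(k/L)}\sum_{i\in H_u\cap H_v:\ h(i)<k/L}\Omega_iu_iv_i$.

**Figure 1: Estimating a constrained inner product.**

### 3.2 Theoretical analysis

**Theorem 1.** *Let $u,v\in\{0,\dots,r\}^n$ be revealed in a stream, each entry at most once, and let $\Omega$ be a constraint. The one-pass algorithm of Figure 1 returns an $\varepsilon r(|u|+|v|)$-approximation of $uv_\Omega$ with probability at least $2/3$. In the worst case it uses $O(r/\varepsilon^2)$ words per user, $O(\log(r/\varepsilon))$ time per entry, and $O(r/\varepsilon^2)$ time per query.*

PROOF. An update performs at most two tree operations, and a query merges two sorted lists of length at most $K$. This gives the resource bounds.

The number $L=|u|+|v|$ does not depend on $h$, and we may assume $L>0$. Put

$$q=\pi(k/L),\qquad M=\{i\in I_u\cup I_v:h(i)<k/L\},\qquad Z=\frac1q\sum_{i\in M}\Omega_iu_iv_i.$$

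*The output is probably $Z$.* Since $|I_u\cup I_v|\le\min(L,p)$, (1) gives $\mathbf E|M|\le k+1$. By Markov's inequality, $|M|\le K$ with probability at least $5/6$. In that case $M\cap I_u$ is an initial segment of $I_u$ in hash order with at most $K$ items, so it lies in $H_u$. The same holds for $v$, so the algorithm returns $Z$.

*$Z$ is probably accurate.* We have $\mathbf E[Z]=uv_\Omega$. Pairwise independence, (1), and $u_i^2v_i^2\le r^3u_i$ give

$$\mathbf V[Z]=\Big(\frac1q-1\Big)\sum_i\Omega_iu_i^2v_i^2\le\frac Lk\cdot r^3L\le\frac{(\varepsilon rL)^2}{6}.$$

By Chebyshev's inequality, $|Z-uv_\Omega|\le\varepsilon rL$ with probability at least $5/6$.

By the union bound, both events hold with probability at least $2/3$. □

### 3.3 Comparison to previous work

Theorem 1 meets the space bound of [11, Theorem 4]. It improves the update time from $O(r\log r\log^2(1/\varepsilon))$ and the query time from $O(r^2/\varepsilon^2)$. With the trivial constraint it gives [11, Theorem 3], saving a factor $\log r$ in space and all preprocessing.

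The proof in [11] splits the inner product into $r^2$ binary products. For each, it estimates a Jaccard coefficient using a min-wise independent family and a hypergeometric variance bound. It then converts the coefficients to intersection sizes through a perturbation lemma, and takes medians so that all estimates succeed together. None of these steps occurs above. The inequality $u_i^2v_i^2\le r^3u_i$ lets one larger sample replace the $r$ binary samples.

The other known routes must control a random threshold.

- The simplified analysis of priority sampling [6], on which [5] builds, conditions on a threshold with one item removed to prove unbiasedness. It removes two items to prove zero covariance, and then bounds the expected reciprocal threshold. These steps use full independence.
- Thorup's bottom-$k$ analysis [12] needs only pairwise independence, but it combines four deviation events at two thresholds. It yields a fraction of $|I_u\cup I_v|$, and that size must still be estimated.

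Here a single first-moment bound replaces this work. The price is a constant factor of unused space and an output that need not be exactly unbiased. Neither affects the theorem.

## 4. COSINE SIMILARITY AND PEARSON CORRELATION

The same two steps apply to real ratings if we sample with probability proportional to squared values, as in [5]. For Pearson correlation the relevant values are $u_i-\tilde u$, and $\tilde u$ is unknown during the pass. The following deterministic lemma provides a sketch that works for every center.

**Lemma 1.** *Fix $h$ and an integer $K\ge1$. In one pass, with $O(K)$ words and $O(1)$ time per entry, we can maintain a set $H_u$ of records with the following property. For all $m\in\mathbb R$ and $\lambda>0$, if fewer than $K$ items $j\in I_u$ satisfy $|u_j-m|>\lambda\sqrt{h(j)}$, then $H_u$ contains every $i\in I_u$ with $|u_i-m|>3\lambda\sqrt{h(i)}$.*

PROOF. Whenever a buffer $B$ reaches $4K$ records, prune it to $3K$ as follows.

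1. Keep a set $F$ of $2K$ records with smallest hash values. Let $c$ be the $K$-th smallest rating in $F$.
2. Keep a set $G$ of $K$ records of $B\setminus F$ with smallest $h(j)/(u_j-c)^2$, read as $\infty$ when $u_j=c$.

Selection takes worst-case linear time [1], so pruning takes $O(K)$ steps. In the standard way, we spread these steps over the next $K$ arrivals, which wait in a second buffer. The set $H_u$ consists of all records not yet discarded.

Fix $m,\lambda$ satisfying the hypothesis, and call $j$ *small* if $|u_j-m|\le\lambda\sqrt{h(j)}$. Any $K$ items of $I_u$ include a small one. Consider one pruning step. At least $K$ ratings in $F$ are at most $c$, and at least $K$ are at least $c$. Hence at least $K$ items $j\in F$ have $|u_j-m|\ge|c-m|$. One of them is small, so the choice of $F$ gives

$$|c-m|\le\lambda\sqrt{h(i)}\qquad\text{for all }i\in B\setminus F. \tag{2}$$

Some $j\in G$ is also small, and by (2) it satisfies $|u_j-c|\le2\lambda\sqrt{h(j)}$. By the choice of $G$, every discarded $i$ then satisfies $|u_i-c|\le2\lambda\sqrt{h(i)}$. Applying (2) again gives $|u_i-m|\le3\lambda\sqrt{h(i)}$. □

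**Theorem 2.** *Let $u,v\in\mathbb R^n$ be revealed in a stream, each entry at most once, and let $\Omega$ be a constraint. For each of $cos_\Omega(u,v)$ and $\rho_\Omega(u,v)$, provided its denominator is nonzero, a one-pass algorithm returns an $\varepsilon$-approximation with probability at least $2/3$. With unit-cost arithmetic, it uses $O(1/\varepsilon^2)$ words per user, $O(1)$ time per entry, and $O(1/\varepsilon^2)$ time per query.*

PROOF. Apply Lemma 1 with $k=\lceil20/\varepsilon^2\rceil$ and $K=20(9k+1)$. Let $m_u=0$ for cosine similarity and $m_u=\tilde u$ for Pearson correlation, and put $\sigma_u^2=\sum_{i\in I_u}(u_i-m_u)^2$. As in [11], counters for $|I_u|$, $\sum_i u_i$ and $\sum_i u_i^2$ determine both numbers.

Set $a_i=(u_i-m_u)/\sigma_u$ on $I_u$ and $a_i=0$ elsewhere. Define $b$ from $v$ in the same way. These are unit vectors, and our target is $\sum_i\Omega_ia_ib_i$. With $x_i=k\min(a_i^2,b_i^2)$, let

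$$Z=\sum_{i:\ h(i)<x_i}\frac{\Omega_ia_ib_i}{\pi(x_i)}.$$

The algorithm returns this sum restricted to $H_u\cap H_v$.

By (1), the expected number of $j\in I_u$ with $h(j)<9ka_j^2$ is at most $9k+1$. By Markov's inequality, there are fewer than $K$ such items with probability at least $19/20$. Lemma 1, with $m=m_u$ and $\lambda=\sigma_u/(3\sqrt k)$, then shows that $H_u$ contains every $i$ with $h(i)<ka_i^2$. The same holds for $v$. Thus the restricted sum equals $Z$ with probability at least $9/10$.

The variable $Z$ is unbiased, since items with $x_i=0$ contribute nothing to the target. As in the threshold sampling calculation of [5], pairwise independence and (1) give

$$\mathbf V[Z]\le\sum_{i:\ x_i>0}\frac{a_i^2b_i^2}{x_i}\le\frac1k\sum_i\max(a_i^2,b_i^2)\le\frac2k.$$

By Chebyshev's inequality, its error exceeds $\varepsilon$ with probability at most $1/10$.

Finally, a chained hash table with a fresh universal hash function finds $H_u\cap H_v$ in expected time $O(K)$ [3]. Stopping at ten times this bound makes the query time worst-case and fails with probability at most $1/10$. The total failure probability is at most $3/10<1/3$. □

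With the trivial constraint, Theorem 2 gives Theorems 1 and 2 of [11]. For that special case the Count-Sketch proof is already short, and we do not claim to shorten it.

## 5. THE PRINTED ERROR BOUNDS

**The factor $r$.** Theorem 4 of [11] prints the error as $\varepsilon(|u|+|v|)$. Its proof treats one pair of binary vectors and then refers to the proof of Theorem 3 there, where summing over all pairs gives $\varepsilon r(|u|+|v|)$. The subsequent corollary also uses the bound with $r$. For constant $r$ the two versions are equivalent after rescaling $\varepsilon$, so Theorem 1 proves both. For unbounded $r$ the printed version is false.

We use the Gap-Hamming lower bound [4, Theorem 2.6]. Two players hold $x,y\in\{0,1\}^n$, whose Hamming distance is promised to be at most $n/2-\sqrt n$ or more than $n/2+\sqrt n$. Deciding which holds with probability $2/3$ requires $\Omega(n)$ bits of communication, even with shared randomness.

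**Theorem 3.** *Let $r/\varepsilon$ be sufficiently large and $n=\lfloor r^2/(25\varepsilon^2)\rfloor$. Sketches that yield an $\varepsilon(|u|+|v|)$-approximation of the inner product $uv$ with probability $2/3$, for every pair $u,v\in\{0,r\}^n$, require $\Omega(r^2/\varepsilon^2)$ bits.*

PROOF. Put $u=rx$ and $v=ry$. The first player sends $|x|$ and the sketch of $u$. The Hamming distance equals $|x|+|y|-2uv/r^2$. Since $|u|+|v|\le2rn$, the second player can estimate it within $4\varepsilon n/r\le\frac45\sqrt n$, which decides the problem. Sending $|x|$ costs $O(\log n)$ bits, so the sketch needs $\Omega(n)$ bits. □

When all timestamps are zero, $uv_\Omega=uv$. On these instances $O(r/\varepsilon^2)$ words hold only $O((r/\varepsilon^2)\log(r/\varepsilon))$ bits, which is too few for fixed $\varepsilon$ and large $r$.

One can instead keep the printed error and enlarge the space. For $u,v\in\{0,\dots,r\}^n$,

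$$\|u\|\|v\|\le\tfrac12(\|u\|^2+\|v\|^2)\le\tfrac r2(|u|+|v|). \tag{3}$$

Apply Theorem 2 with accuracy $\varepsilon/r$ and multiply the cosine estimate by $\|u\|\|v\|$, returning 0 if either vector is zero. This achieves the printed error and both printed time bounds with $O(r^2/\varepsilon^2)$ words.

**Relative error.** Corollary 1 of [11] asserts error $\varepsilon r\,cos(u,v)$ for $cos_\Omega$ and $\rho_\Omega$. Its proof uses $u_i,v_i\ge1$ for all $i$. Under that assumption $uv\ge(|u|+|v|)/2$, so (3) gives $r\,cos(u,v)\ge1$, and the corollary follows from Theorem 2.

The assumption cannot be dropped. Take $r=1$, $\varepsilon=1/2$, equal timestamps, a nonzero $u$, and $v$ the $j$-th unit vector. A valid cosine estimate is then positive exactly when $u_j=1$. But a message from which any requested bit of an $n$-bit string can be recovered with probability $2/3$ must have $\Omega(n)$ bits [10].

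## 6. CONCLUSIONS

The main theorem of [11], with its necessary factor $r$, follows from one first-moment bound and one second-moment bound. The stored sample only has to contain a fixed-threshold sample, and exact counters identify the threshold once the stream ends. With a pruning rule for the unknown mean, the same argument handles cosine similarity and Pearson correlation. We have not treated deletions, repeated updates to an entry, or empirical performance.
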